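\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\II}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\inapp}{\begin{proof}See Appendix~\ref{app}.\end{proof}}

\title{Sample sizes $\log d$, $d/\log d$ and $d$ for estimating min-stable survival functions on the nonnegative orthant}
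\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation in Kolmogorov distance of a $d$-variate min-stable exponential survival function, or equivalently of a max-stable distribution function with $1$-Fr\'echet margins, is studied for all sample sizes $n$ and dimensions $d\ge2$. The marginal rates are unknown and lie in a fixed interval $[1/L,L]$ with $L>1$. Each shock in the Poisson representation of the law hits at most $r$ components, at times that differ by a factor of at most $K$. For every fixed $r$ and $K$, finite or infinite, the minimax risk is shown to be of order $\min\{1,\sqrt{D/n}\}$. The effective dimension $D$ equals $\log d$ if $r=1$, or if $K=1$ and $r<\infty$. It equals $d/\log d$ if $r=2$ and $1<K<\infty$, and it equals $d$ in every other case. The empirical survival function always has worst-case effective dimension $d$. Thus, for shocks that hit three components, any fixed relative delay between their failures raises the necessary sample size from $\log d$ to $d$. The intermediate order $d/\log d$ is attained by pooling the overdispersion of failure counts over about $\log d$ layers near the boundary of the orthant. Isotropic Sz\'asz--Mirakyan smoothing with a deterministic level attains neither of the two improvements once shocks can hit pairs.
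\end{abstract}

\section{Introduction}

The joint survival function of $d$ lifetimes gives the probability that every component of a system outlasts its own mission time. Its standard estimator is the empirical survival function. The expected Kolmogorov error of that estimator is at most of order $\sqrt{d/n}$ \citep{HNWW2001}, and this order is attained for independent continuous components when $n\ge d$ \citep{Doerr2014}. Smoothing is known to improve on empirical distribution functions at second order \citep{Reiss1981,Leblanc2012,HanebeckKlar2021}. \citet{LyuOuimetFeng2026} carried this theory to the orthant with product--Poisson weights. For fixed $d$, their Sz\'asz--Mirakyan estimator saves a number of observations of order $n^{2/3}$ in the interior, and they found no comparable saving in a thin layer along the boundary. Since $n^{2/3}$ is a vanishing fraction of $n$, a basic question remains. For which dependent lifetimes can some estimator match the empirical one with a much smaller sample?

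When $d$ is large, this is a question about the boundary layer. If many components can fail separately, the survival probability is appreciable only when a typical mission time is of order $1/d$. Its value there depends on which components tend to fail together very early. Min-stable exponential laws are the canonical model for such dependence \citep{deHaanResnick1977,Pickands1981}. They form a nonparametric family that contains the common-shock laws of \citet{MarshallOlkin1967}. The closest nonasymptotic results on their dependence function are those of \citet{Goix2015} and \citet{Bucher2026}, in the broader setting of domains of attraction. Their error bounds for the whole $d$-variate function grow polynomially with $d$, and \citet{Bucher2026} reach exponentially large $d$ by restricting attention to low-dimensional margins. A common structural assumption in high dimension is that only small groups of components are extreme together \citep{Goix2017,EngelkeIvanovs2021}. To our knowledge, it was not known how much this assumption reduces the sample size needed for the whole joint law.

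We determine that sample size for min-stable laws whose marginal rates lie in a fixed interval $[1/L,L]$, and whose shocks hit at most $r$ components at times within a factor $K$ of each other. For fixed $r$, $K$ and $L>1$, exactly three orders occur. Shocks that hit boundedly many components simultaneously require $\log d$ observations. Shocks that hit pairs with a bounded relative delay require $d/\log d$. In every other case $d$ observations are needed, and the empirical estimator is rate optimal. The main results are the upper and lower bounds of order $d/\log d$, and the lower bound of order $d$ for shocks that hit three components.

Several tools are borrowed. The estimator for simultaneous shocks uses occurrence--exposure ratios, and the use of ties to estimate shock rates goes back at least to \citet{Arnold1968}. The estimator for pairs is built on the spectrum of a point process \citep{Bartlett1963}, taken in logarithmic time. At frequency zero this spectrum is a version of the tail pairwise dependence matrix of \citet{CooleyThibaud2019}. We estimate it by medians of means, as in robust covariance estimation \citep{LugosiMendelson2019,MendelsonZhivotovskiy2020}. The lower bound for triples hides signs in parities, as in planted constraint satisfaction \citep{FeldmanPerkinsVempala2018}.

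We now define the model. A random vector $\bb X=(X_1,\dots,X_d)$ is min-stable exponential if
\begin{equation}\label{eq:model}
S(\bb x)=\PP(\bb X>\bb x)=e^{-\ell(\bb x)},\qquad
\ell(\bb x)=\int\max_{1\le j\le d}x_jw_j\,H(\rd\bb w),\qquad \bb x\in[0,\infty)^d,
\end{equation}
where $H$ is a finite measure on $\{\bb w\in[0,1]^d:\|\bb w\|_1=1\}$. The component $X_j$ is exponential with rate $\lambda_j=\int w_j\,H(\rd\bb w)$. To realize this law, take a Poisson process of \emph{shocks} $(\gamma,\bb w)$, $\gamma>0$, with intensity $\rd\gamma\,H(\rd\bb w)$. A shock \emph{hits} each component $j$ with $w_j>0$ at time $\gamma/w_j$, and $X_j$ is the first time at which $j$ is hit. Then $\ell(\bb x)$ is the mean number of shocks that hit some component $j$ by time $x_j$. The vector $(1/X_1,\dots,1/X_d)$ is max-stable, with distribution function $S(1/y_1,\dots,1/y_d)$, so the results below apply equally to these distribution functions.

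We observe independent copies $\bb X_1,\dots,\bb X_n$ of $\bb X$, but not the shocks. The empirical survival function and its isotropic Sz\'asz--Mirakyan smoothing of level $m\in\NN$ are
\[
S_n(\bb x)=\frac1n\sum_{i=1}^n\II\{\bb X_i>\bb x\},\qquad
S_{m,n}(\bb x)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\PP\{\mathrm{Poi}(mx_j)<mX_{ij}\mid X_{ij}\}.
\]
The second is the survival function of the probability measure whose distribution function was studied by \citet{LyuOuimetFeng2026}.

Vector inequalities, minima $\wedge$, maxima $\vee$ and powers are taken coordinatewise, with $0^{1/2+\ii\omega}=0$. The $j$th unit vector is $\bb e_j$, and $\bb x_B$ is obtained from $\bb x$ by setting the coordinates outside $B$ to zero. For a function on the orthant, $\|\cdot\|_\infty$ is the supremum norm. Unless stated otherwise, positive constants $c$ and $C$, and the constants implicit in $\asymp$, depend only on $(r,K,L)$. They never depend on $n$, $d$ or $H$.

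Section~\ref{sec:minimax} states the minimax theorem and compares it with the risks of $S_n$ and $S_{m,n}$. Section~\ref{sec:upper} constructs the optimal estimators, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:conclusion} discusses limitations. All proofs are in Appendix~\ref{app}.

\section{Minimax properties}\label{sec:minimax}

Let $r\in\NN\cup\{\infty\}$, $K\in[1,\infty]$ and $L\in(1,\infty)$.

\begin{assumption}\label{ass}
The law of $\bb X$ has the form \eqref{eq:model}, with $1/L\le\lambda_j\le L$ for all $j$. For $H$-almost every $\bb w$, at most $r$ coordinates of $\bb w$ are nonzero, and the ratio of any two nonzero coordinates is at most $K$.
\end{assumption}

Write $\cP_d(r,K,L)$ for this class. The groups of components that share shocks are unknown, their number is unrestricted, and no smoothness is required of $H$. The value $r=1$ gives independent components, and $K=1$ gives Marshall--Olkin laws. The minimax risk is
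\[
R_{n,d}=\inf_{\widehat S}\ \sup_{\cP_d(r,K,L)}\EE\|\widehat S-S\|_\infty,
\]
where the infimum is over all estimators based on $\bb X_1,\dots,\bb X_n$.

\subsection{Minimax risk and effective dimension}

\begin{theorem}\label{thm:main}
Fix $r$, $K$ and $L$ as above. For all $n\ge1$ and $d\ge1$,
\[
R_{n,d}\asymp\min\Big\{1,\sqrt{\frac Dn}\Big\},\qquad
D=\begin{cases}
\log(ed) & \text{if } r=1,\text{ or if } K=1\text{ and } r<\infty,\\[1mm]
d/\log(ed) & \text{if } r=2\text{ and } 1<K<\infty,\\[1mm]
d & \text{otherwise.}
\end{cases}
\]
\end{theorem}

\inapp

Uniformly consistent estimation is therefore possible if and only if $n/D\to\infty$, and a small error $\varepsilon$ requires a sample size of order $D/\varepsilon^2$. Table~\ref{tab} displays all the cases.

\begin{table}[ht]
\centering
\caption{Order of the effective dimension $D$ of $\cP_d(r,K,L)$ as $d\to\infty$.}\label{tab}
\begin{tabular}{lccc}
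\toprule
& $K=1$ & $1<K<\infty$ & $K=\infty$\\
\midrule
$r=1$ & $\log d$ & $\log d$ & $\log d$\\
$r=2$ & $\log d$ & $d/\log d$ & $d$\\
$3\le r<\infty$ & $\log d$ & $d$ & $d$\\
$r=\infty$ & $d$ & $d$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

The following heuristic guides the proofs. For small $t$, one observation has about $td$ failures in the window $(t,et]$. Simultaneous failures can be recognized however crowded the window is. With random delays and large $td$, failures due to one shock can no longer be matched, and only the fluctuations of failure counts are informative. Pairs change the variance of these counts by a constant factor in every window, and there are about $\log d$ windows between $1/d$ and $1$. Triples can be arranged to change only the skewness, which is of order $(td)^{-1/2}$. In that case only the first few windows matter.

\subsection{Deficiency of the empirical and Sz\'asz--Mirakyan estimators}

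Part (a) below collects known facts. Part (b) concerns product--Poisson smoothing under dependence.

\begin{proposition}\label{prop:classical}
\begin{enumerate}[(a)]
\item For all $n,d\ge1$, $\sup_{\cP_d(r,K,L)}\EE\|S_n-S\|_\infty\asymp\min\{1,\sqrt{d/n}\}$.
\item Let $d$ be even, and let $X_1=X_2,\ X_3=X_4,\ \dots,\ X_{d-1}=X_d$ be $d/2$ independent unit exponential variables. This law belongs to $\cP_d(r,K,L)$ whenever $r\ge2$. If $n\le d/16$, then $\EE\|S_{m,n}-S\|_\infty\ge0.006$ for every deterministic $m\in\NN$.
\end{enumerate}
\end{proposition}

\inapp

Once $n/D$ is large, the empirical estimator needs a number of observations of order $nd/D$ to match $R_{n,d}$ in the worst case. The factor $d/D$ is of order $d/\log d$, $\log d$ and $1$ in the three cases of Theorem~\ref{thm:main}. By part (b), tuning the level $m$ cannot recover either of the unbounded factors when $r\ge2$. A small $m$ destroys the dependence between early failures, and a large $m$ retains the error of $S_n$.

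\section{Estimation near the boundary}\label{sec:upper}

In this section $r<\infty$, so that
\begin{equation}\label{eq:l1}
\|\bb x\|_1/(rL)\le\ell(\bb x)\le L\|\bb x\|_1 .
\end{equation}
We construct positively homogeneous estimators $\widehat\ell$ of $\ell$ and set $\widehat S=\exp\{-\max(\widehat\ell,0)\}$. Put $\|g\|_*=\sup\{|g(\bb x)|:\bb x\ge\bb0,\ \|\bb x\|_1=1\}$. At points with few nonzero coordinates, the empirical survival function is accurate enough. We use it through the pilot estimator
\[
\widetilde\ell(\bb z)=-\|\bb z\|_1\log\max\{S_n(\bb z/\|\bb z\|_1),e^{-L}\},\qquad \widetilde\ell(\bb0)=0,\qquad\widetilde\lambda_j=\widetilde\ell(\bb e_j).
\]
For $s\ge1$, let $\delta_s$ be the supremum of $|\widetilde\ell(\bb z)-\ell(\bb z)|$ over all $\bb z\ge\bb0$ with $\|\bb z\|_1=1$ and at most $s$ nonzero coordinates.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass} with $r<\infty$,
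\[
\|\widehat S-S\|_\infty\le2rL\,\|\widehat\ell-\ell\|_*
\qquad\text{and}\qquad
\EE\delta_s\le C\sqrt{s\log(ed)/n}.
\]
\end{lemma}

\inapp

\subsection{Simultaneous failures}

Let $K=1$. For each nonempty $J\subseteq\{1,\dots,d\}$ with $|J|\le r$, define an occurrence and an exposure by
\[
N_{iJ}=\II\{\text{the }X_{ij},\ j\in J,\text{ are all equal and at most }1\},\qquad
T_{iJ}=1\wedge\min_{j\in J}X_{ij}.
\]
With bars denoting averages over $i=1,\dots,n$, put
\begin{equation}\label{eq:tie-est}
\widehat\chi_J=\frac{\bar N_J}{\bar T_J\vee e^{-rL}},\qquad
\widehat\ell(\bb x)=\sum_{1\le|J|\le r}(-1)^{|J|-1}\,\widehat\chi_J\min_{j\in J}x_j .
\end{equation}

\begin{theorem}\label{thm:ties}
Under Assumption~\ref{ass} with $K=1$ and $r<\infty$, the estimator given by \eqref{eq:tie-est} satisfies $\EE\|\widehat S-S\|_\infty\le C\sqrt{\log(ed)/n}$ for all $n,d\ge1$.
\end{theorem}

\inapp

Most of the individual shock rates may be far too small to be estimated. The proof uses cancellation among their errors in the sum \eqref{eq:tie-est}.

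\subsection{Delayed failures of pairs}

Let $r=2$ and $K<\infty$. For $\omega\in\mathbb R$ and $\bb v\in\CC^d$, define the quadratic form
\[
q_\omega(\bb v)=\int\Big|\sum_{j=1}^d v_jw_j^{1/2+\ii\omega}\Big|^2H(\rd\bb w).
\]
Let $\pi$ be the Cauchy law with characteristic function $e^{-|u|/2}$, and put
\[
Q(\bb y)=\int q_\omega(\bb y^{1/2+\ii\omega})\,\pi(\rd\omega),\qquad \bb y\in[0,\infty)^d .
\]
The next identity expresses $\ell$ through these forms, evaluated at vectors with small coordinates, and through values of $\ell$ at sparse vectors.

\begin{proposition}\label{prop:identity}
Suppose Assumption~\ref{ass} holds with $r=2$ and $K<\infty$. For $\bb x\ge\bb0$ and $\tau>0$, let $y_j=x_j\wedge\tau$ and $B=\{j:x_j>\tau/K\}$. Then
\begin{equation}\label{eq:identity}
\ell(\bb x)=\frac32\sum_{j=1}^d\lambda_jy_j-\frac12Q(\bb y)+\ell(\bb x_B)-\ell(\bb y_B).
\end{equation}
\end{proposition}

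\inapp

The estimator is built in four steps. Set
\[
\tau_0=d^{-24/25},\qquad\tau_1=d^{-23/25},\qquad
M=\Big\lfloor\frac{\log d}{25\log(eK^3)}\Big\rfloor,\qquad n'=\lfloor n/2\rfloor .
\]
If $n'M<4d$, or if $d$ is smaller than a constant $d_0(K,L)$ fixed in the proof, we simply take $\widehat S=S_n$. Assume from now on that neither is the case.

\paragraph{Step 1: boundary layers.}
For $k=1,\dots,M$, let
\[
b_k=\tau_0(eK^3)^{k-1},\qquad I_k=(b_k,eb_k],\qquad I_k^+=(b_k/K,eKb_k].
\]
All these intervals lie in $(0,\tau_1]$. Given $\omega$ and $\bb v$, define weighted failure counts and their cross products by
\begin{align*}
Z_i(I)&=\sum_{j=1}^d v_jX_{ij}^{-1/2-\ii\omega}\,\II\{X_{ij}\in I\},\qquad 1\le i\le n,\\
Y_{ik}&=\frac12\operatorname{Re}\Big[\{Z_{2i-1}(I_k)-Z_{2i}(I_k)\}\,\overline{\{Z_{2i-1}(I_k^+)-Z_{2i}(I_k^+)\}}\Big],\qquad1\le i\le n'.
\end{align*}

\paragraph{Step 2: pooling.}
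Form $4d$ disjoint, nonrandom blocks of the variables $Y_{ik}$. If $n'\ge4d$, each block contains $Y_{i1},\dots,Y_{iM}$ for $\lfloor n'/(4d)\rfloor$ values of $i$. Otherwise each block contains $\lfloor n'M/(4d)\rfloor$ of the variables. Let $\operatorname{med}_\omega(\bb v)$ be the median of the $4d$ block means. Put
\[
V=\{\bb v\in\CC^d:\|\bb v\|_2\le1,\ \|\bb v\|_\infty\le\sqrt{\tau_0}\},
\]
and fix a $1/8$-net $V_0\subseteq V$ for the norm whose unit ball is $V$. By the usual volume bound, one can take $|V_0|\le17^{2d}$. Among the real quadratic forms $q$ on $\CC^d\cong\mathbb R^{2d}$ with $\sup_V|q|\le3L$, let $\widehat q_\omega$ minimize $\max_{V_0}|q-\operatorname{med}_\omega|$. We take the minimizer whose coefficients have the least Euclidean norm, which is a measurable choice.

\paragraph{Step 3: correction for unobserved hits.}
Only the first hit of each component is observed, and this causes a small bias. For $1\le j,l\le d$, let $\chi_{jl}(s,t)=\int\min(sw_j,tw_l)\,H(\rd\bb w)$, so that
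\[
\chi_{jl}(s,t)=\lambda_js+\lambda_lt-\ell(s\bb e_j\vee t\bb e_l).
\]
Put
\[
\rho_{jl}(s,t)=e^{-\lambda_js-\lambda_lt}\{e^{\chi_{jl}(s,t)}-1\}-\chi_{jl}(s,t).
\]
Define $\widetilde\chi_{jl}$ and $\widetilde\rho_{jl}$ by the last two displays, with $\widetilde\lambda_j$ and $\widetilde\ell$ in place of $\lambda_j$ and $\ell$. For a bivariate function $g$, let $g[I\times I']$ denote its rectangular increment over $I\times I'$, taken to be zero if the rectangle is empty. For an array $f=(f_{jl})$ of such functions, put
\[
\Lambda_{\bb y}(f)=\frac1M\sum_{k=1}^M\sum_{j,l=1}^d\int_0^\infty f_{jl}\big[(I_k\cap(0,y_j/z])\times(I_k^+\cap(0,y_l/z])\big]\,\rd z .
\]
We estimate $Q(\bb y)$ by
\[
\widehat Q(\bb y)=\int\widehat q_\omega(\bb y^{1/2+\ii\omega})\,\pi(\rd\omega)-\Lambda_{\bb y}(\widetilde\rho).
\]

\paragraph{Step 4: assembly.}
For $\|\bb x\|_1=1$, take $\bb y$ and $B$ as in Proposition~\ref{prop:identity} with $\tau=\tau_0$, and set
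\begin{equation}\label{eq:pair-est}
\widehat\ell(\bb x)=\frac32\sum_{j=1}^d\widetilde\lambda_jy_j-\frac12\widehat Q(\bb y)+\widetilde\ell(\bb x_B)-\widetilde\ell(\bb y_B).
\end{equation}
Extend $\widehat\ell$ to the orthant by homogeneity.

\begin{theorem}\label{thm:pairs}
Under Assumption~\ref{ass} with $r=2$ and $K<\infty$, this estimator satisfies, for all $n,d\ge1$,
\[
\EE\|\widehat S-S\|_\infty\le C\sqrt{\frac{d}{n\log(ed)}} .
\]
\end{theorem}

\inapp

Each pair of observations supplies $M\asymp\log d$ nearly independent measurements of the same form $q_\omega$. A quadratic form in dimension $d$ can be learned from a number of measurements of order $d$. This is why $o(d)$ observations suffice.

\section{Lower bounds}\label{sec:lower}

In the following theorem $r$ and $K$ may depend on $d$.

\begin{theorem}\label{thm:lower}
Let $\eta=\min(K-1,1)$. There are an absolute constant $c>0$ and a constant $c_L>0$, depending only on $L$, such that the following hold for all $n,d\ge1$.
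\begin{enumerate}[(a)]
\item In every case, $R_{n,d}\ge c_L\min\{1,\sqrt{\log(ed)/n}\}$.
\item If $r\ge2$ and $\eta d\ge12$, then $R_{n,d}\ge c\min\{1,\sqrt{\eta d/(n\log(\eta d))}\}$.
\item If $r\ge3$ and $\eta d\ge12$, then $R_{n,d}\ge c\min\{1,\sqrt{\eta d/n}\}$.
\item If $r\ge2$ and $K\ge d\ge12$, then $R_{n,d}\ge c\min\{1,\sqrt{d/n}\}$.
\item If $r\ge d$, then $R_{n,d}\ge c_L\min\{1,\sqrt{d/n}\}$.
\end{enumerate}
Parts (b), (c) and (d) remain true when all margins are known to be unit exponential.
\end{theorem}

\inapp

Parts (b) and (c) show how much Theorem~\ref{thm:ties} depends on exact ties. A relative delay of only $d^{-1/2}$ between the failures of a triple already forces a sample size of order at least $\sqrt d$. The laws used for these two parts are also very weakly dependent. Each component has a private shock rate of at least $1/2$, and $\chi_{jl}(1,1)\le6/d$ for all $j\ne l$. In part (c), they even have identical bivariate margins.

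\section{Concluding remarks}\label{sec:conclusion}

For min-stable lifetimes satisfying Assumption~\ref{ass}, Theorem~\ref{thm:main} identifies exactly when the empirical survival function can be improved by an unbounded factor in sample size, in the minimax sense. Small shocks alone are not enough. They must also be simultaneous, or be limited to pairs with bounded relative delay. In the latter case the whole gain comes from boundary layers whose width tends to zero as $d$ grows.

The results concern orders of magnitude. The estimators use the bounds $r$, $K$ and $L$. The estimator of Theorem~\ref{thm:pairs} involves a net of exponential size and large constants, so it establishes the optimal rate but is not a practical procedure. The lower bounds hold in every larger model, whereas Theorems~\ref{thm:ties} and~\ref{thm:pairs} assume exact min-stability and exponential margins. It remains open to extend these two theorems to unknown margins and to domains of attraction, to attain the rate $\sqrt{d/(n\log d)}$ in polynomial time, and to find upper bounds that match Theorem~\ref{thm:lower} as $K\downarrow1$.

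\appendix

\section{Proofs of results}\label{app}

We use standard properties of Poisson processes; see \citet{LastPenrose2018}. In particular, if the intensity is $\mu$, the sum of a real function $f$ over the points has cumulants $\int f^k\,\rd\mu$. Two sums, of complex functions $f$ and $g$, have covariance $\int f\bar g\,\rd\mu$.

\subsection{Proof of Theorem~\ref{thm:main}}

The risk never needs to exceed one. The upper bounds follow from Theorem~\ref{thm:ties}, Theorem~\ref{thm:pairs} and Proposition~\ref{prop:classical}(a). When $r=1$ the class does not depend on $K$, so Theorem~\ref{thm:ties} covers that case too.

The lower bound for $D=\log(ed)$ is Theorem~\ref{thm:lower}(a), which also settles every case when $d$ is bounded by a constant depending on $K$. For larger $d$, use part (b) if $r=2$ and $1<K<\infty$, part (c) if $r\ge3$ and $K>1$, part (d) if $r=2$ and $K=\infty$, and part (e) if $r=\infty$. \qed

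\subsection{Proof of Proposition~\ref{prop:classical}}

(a) For a class of sets of Vapnik--Chervonenkis dimension $s$, the expected uniform deviation of the empirical measure is at most an absolute constant times $\sqrt{s/n}$ \citep[Theorem~8.3.23]{Vershynin2018}. Upper orthants in $\mathbb R^s$ have dimension $s$, which gives the upper bound.

For $s\le n$, the expected star discrepancy of $n$ independent uniform points in $[0,1]^s$ is at least an absolute constant times $\sqrt{s/n}$ \citep[Theorem~1]{Doerr2014}. Take independent unit exponential components, and apply this to the variables $e^{-X_{ij}}$ with $j\le s=\min(d,n)$.

(b) Suppose first that $m\le d$, and let all coordinates of $\bb x$ equal $1/(10d)$. Then $S(\bb x)=e^{-0.05}$. If $\Pi$ and $\Pi'$ are independent Poisson variables with mean $\mu=m/(10d)\le0.1$, then
\[
\EE S_{m,n}(\bb x)=\{\EE e^{-(\Pi\vee\Pi')/m}\}^{d/2}.
\]
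Moreover,
\[
1-\EE e^{-(\Pi\vee\Pi')/m}\ge(1-e^{-2\mu})(1-e^{-1/m})\ge2\mu(1-\mu)\,\frac{1-e^{-1}}m\ge\frac{0.1136}d .
\]
The bias at $\bb x$ is therefore at least $e^{-0.05}-e^{-0.0568}>0.006$ in absolute value.

Suppose now that $m>d$. Let $j(i)$ be an index of the smallest coordinate of $\bb X_i$. Put $x_j=1/(4n)$ for $j\in\{j(1),\dots,j(n)\}$ and $x_j=0$ otherwise, so that $S(\bb x)\ge e^{-1/4}$. In the $i$th product defining $S_{m,n}(\bb x)$, keep only the factor with index $j(i)$. The variable $\min_jX_{ij}$ is exponential with rate $d/2$. Hence, with $\Pi$ Poisson of mean $m/(4n)$,
\[
\EE S_{m,n}(\bb x)\le\EE e^{-d\Pi/(2m)}=\exp\Big\{-\frac m{4n}\big(1-e^{-d/(2m)}\big)\Big\}\le e^{-3d/(32n)}\le e^{-3/2}.
\]
The expected error is at least $e^{-1/4}-e^{-3/2}>1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $\varepsilon=rL\|\widehat\ell-\ell\|_*$. By \eqref{eq:l1}, $|\widehat\ell-\ell|\le\varepsilon\ell$. If $\varepsilon\le1/2$, then $|\widehat S-S|\le\varepsilon\ell e^{-\ell/2}\le\varepsilon$. Otherwise $|\widehat S-S|\le1\le2\varepsilon$.

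For the second claim we may assume that $s$ is an integer with $s\le d$. If $\|\bb z\|_1=1$, then $S(\bb z)\ge e^{-L}$, so $|\widetilde\ell(\bb z)-\ell(\bb z)|\le e^L|S_n(\bb z)-S(\bb z)|$. Fix a set of $s$ coordinates. The supremum of $|S_n-S|$ over points supported by that set has mean at most $C\sqrt{s/n}$, as in the preceding proof. By the bounded differences inequality, it is sub-Gaussian about its mean with variance proxy $1/(4n)$. Taking the maximum over at most $d^s$ sets adds at most $\sqrt{s\log(d)/(2n)}$ to the bound on the mean. \qed

\subsection{Proof of Theorem~\ref{thm:ties}}

We may assume that $n\ge\log(ed)$. Since $K=1$, each shock hits all members of some set $A$ with $|A|\le r$ at one time. The shocks of type $A$ form independent Poisson processes $\Pi_A$ in time, with rates $\nu_A$. Put $\chi_J=\sum_{A\supseteq J}\nu_A$. By inclusion--exclusion,
\[
\ell(\bb x)=\sum_A\nu_A\max_{j\in A}x_j=\sum_{1\le|J|\le r}(-1)^{|J|-1}\chi_J\min_{j\in J}x_j .
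\]
Distinct shocks occur at distinct times almost surely, so at most $r$ components are tied. Hence, for every $j$,
\begin{equation}\label{eq:rowsums}
\sum_{J\ni j}\chi_J\le2^rL,\qquad\sum_{J\ni j}\bar N_J\le2^r .
\end{equation}

Let $\mu_J=\EE T_{1J}$, which is at least $e^{-rL}$, and let $\delta=\max_J|\bar T_J-\mu_J|$. There are at most $d^r$ sets $J$, so Hoeffding's inequality gives $\EE\delta\le C\sqrt{\log(ed)/n}$. We have
\[
\widehat\chi_J-\chi_J=\frac{\bar N_J-\chi_J\bar T_J}{\mu_J}
+\bar N_J\Big(\frac1{\bar T_J\vee e^{-rL}}-\frac1{\mu_J}\Big)
+\chi_J\Big(\frac{\bar T_J}{\mu_J}-1\Big).
\]
The last two terms are bounded in absolute value by $C\delta(\bar N_J+\chi_J)$. For a nonempty set $B$ of components, put
\[
W_{iB}=\sum_{J\subseteq B,\ 1\le|J|\le r}(-1)^{|J|-1}\frac{N_{iJ}-\chi_JT_{iJ}}{\mu_J},
\qquad\Xi=\max_B\frac{|\bar W_B|}{|B|}.
\]
By \eqref{eq:rowsums}, for every $B$,
\[
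\Big|\sum_{J\subseteq B,\ 1\le|J|\le r}(-1)^{|J|-1}(\widehat\chi_J-\chi_J)\Big|\le|B|\,(\Xi+C\delta).
\]
Apply this with $B=\{j:x_j>t\}$ and integrate over $t>0$. The result is $\|\widehat\ell-\ell\|_*\le\Xi+C\delta$.

It remains to bound $\Xi$. The occurrence $N_{1J}$ is the number of shocks of a type $A\supseteq J$ in $[0,T_{1J}]$. Therefore
\[
W_{1B}=\sum_A\int_0^1g_A(t)\,\{\Pi_A(\rd t)-\nu_A\,\rd t\},\qquad
g_A(t)=\sum_{\emptyset\ne J\subseteq A\cap B}\frac{(-1)^{|J|-1}\II\{t\le T_{1J}\}}{\mu_J}.
\]
The integrands are predictable and bounded by $G=2^re^{rL}$. They vanish unless $A$ meets $B$, and the total rate of such types is at most $L|B|$. For real $s$, the exponential supermartingale of a compensated Poisson integral gives
\[
\EE\exp\Big\{sW_{1B}-\sum_A\nu_A\int_0^1(e^{sg_A}-1-sg_A)\,\rd t\Big\}\le1 .
\]
Since $e^u-1-u\le u^2$ for $|u|\le1$, it follows that $\EE e^{sW_{1B}}\le\exp(L|B|G^2s^2)$ for $|s|\le1/G$. Chernoff's bound with $s=\pm G^{-1}\sqrt{\log(ed)/n}$ now yields, for $u>0$,
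\[
\PP\Big\{\Xi>G(L+1+u)\sqrt{\log(ed)/n}\Big\}\le2\sum_{k\ge1}d^k(ed)^{-k(1+u)}\le2e^{-u}.
\]
Thus $\EE\Xi\le C\sqrt{\log(ed)/n}$, and Lemma~\ref{lem:basic} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:identity}}

Fix $\bb w$ satisfying the conditions in Assumption~\ref{ass}. We first check that
\[
\max_jx_jw_j-\max_jy_jw_j=\max_{j\in B}x_jw_j-\max_{j\in B}y_jw_j ,
\]
where an empty maximum is zero. If no index $i$ has both $w_i>0$ and $x_i>\tau$, both sides vanish. If such an index exists, then $i\in B$, and every $j\notin B$ satisfies $x_jw_j\le\tau w_j/K\le\tau w_i=y_iw_i$. The indices outside $B$ then affect neither maximum on the left. Integration with respect to $H$ gives $\ell(\bb x)-\ell(\bb y)=\ell(\bb x_B)-\ell(\bb y_B)$.

Next, for $a,b>0$,
\begin{equation}\label{eq:cauchy}
\int a^{1/2+\ii\omega}b^{1/2-\ii\omega}\,\pi(\rd\omega)=\sqrt{ab}\;e^{-|\log(a/b)|/2}=\min(a,b),
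\end{equation}
and the outer terms also agree when $ab=0$. Hence
\[
Q(\bb y)=\sum_{j,l}\chi_{jl}(y_j,y_l)=\sum_j\lambda_jy_j+2\sum_{j<l}\chi_{jl}(y_j,y_l).
\]
Because $\bb w$ has at most two nonzero coordinates, $\ell(\bb y)=\sum_j\lambda_jy_j-\sum_{j<l}\chi_{jl}(y_j,y_l)$. Eliminating the sum over $j<l$ gives \eqref{eq:identity}. \qed

\subsection{Proof of Theorem~\ref{thm:pairs}}

Take $d_0$ large enough that $M\ge1$ for $d\ge d_0$; then $M\asymp\log(ed)$. If $d<d_0$, the claim follows from Proposition~\ref{prop:classical}(a). If $d\ge d_0$ and $n'M<4d$, the claimed bound is at least a positive constant, so there is nothing to prove. We now treat the remaining case. All bounds below are uniform in $\omega\in\mathbb R$ and $\bb v\in V$.

\paragraph{The variables based on all hits.}
Realize each observation by its own shock process. Let $Z_i^\circ(I)$ be the sum of $v_jt^{-1/2-\ii\omega}$ over \emph{all} hits of a component $j$ at a time $t\in I$ in observation $i$. Define $Y_{ik}^\circ$ from these sums as in Step~1. A shock contributes
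\[
f_I(\gamma,\bb w)=\gamma^{-1/2-\ii\omega}\sum_jv_jw_j^{1/2+\ii\omega}\,\II\{\gamma\in w_jI\}
\]
to $Z_i^\circ(I)$. If a shock has a hit in $I_k$, then all its hits lie in $I_k^+$. Also $\int_{w_jI_k}\rd\gamma/\gamma=1$ when $w_j>0$. It follows that
\begin{equation}\label{eq:ideal-mean}
\EE Y_{ik}^\circ=\operatorname{Re}\iint f_{I_k}\overline{f_{I_k^+}}\,\rd\gamma\,H(\rd\bb w)=q_\omega(\bb v).
\end{equation}
A shock has at most two hits, so $0\le q_\omega(\bb v)\le2\sum_j\lambda_j|v_j|^2\le2L$.

A hit in $I_k^+$ contributes at most $\sqrt{\tau_0K/b_k}\le\sqrt K$ in modulus. Thus, for $I=I_k$ and for $I=I_k^+$,
\[
|f_I|\le2\sqrt K,\qquad
\iint|f_I|^2\,\rd\gamma\,H(\rd\bb w)\le2\sum_j|v_j|^2\lambda_j\int_{I_k^+}\frac{\rd t}t\le2L\log(eK^2).
\]
The real and imaginary parts of $Z_1^\circ(I)-Z_2^\circ(I)$ are centered and have bounded second and fourth cumulants. Their fourth moments are therefore bounded, and the Cauchy--Schwarz inequality gives $\EE(Y_{ik}^\circ)^2\le C$.

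The ratio of any point of $I_{k+1}^+$ to any point of $I_k^+$ exceeds $K$. No shock can therefore have hits in two different intervals $I_k^+$. Consequently, the variables $Y_{ik}^\circ$ are independent over both $i$ and $k$.

\paragraph{Comparison with the observed variables.}
Let $\mathcal B_i$ be the event that some component is hit at least twice during $(0,\tau_1]$ in observation $2i-1$ or in observation $2i$. The hits of component $j$ form a Poisson process of rate $\lambda_j$, so
\begin{equation}\label{eq:spoiled}
\PP(\mathcal B_i)\le dL^2\tau_1^2=L^2d^{-21/25}.
\end{equation}
Outside $\mathcal B_i$, we have $Y_{ik}=Y_{ik}^\circ$ for all $k$, $\omega$ and $\bb v$. Let $W$ be the number of shocks in the two observations that have a hit in $(0,\tau_1]$. It is Poisson with mean at most $2Ld^{2/25}$, and both $|Y_{ik}|$ and $|Y_{ik}^\circ|$ are at most $2KW^2$. Hence
\begin{equation}\label{eq:L2}
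\EE(Y_{ik}-Y_{ik}^\circ)^2\le C(\EE W^8)^{1/2}\,\PP(\mathcal B_i)^{1/2}\le Cd^{8/25-21/50}=Cd^{-1/10}.
\end{equation}
Put $\bar q_\omega(\bb v)=M^{-1}\sum_k\EE Y_{1k}$. This is a real quadratic form in $\bb v$. By \eqref{eq:ideal-mean}, \eqref{eq:L2} and the independence of the $Y_{1k}^\circ$,
\begin{equation}\label{eq:qbar}
\sup_V|\bar q_\omega-q_\omega|\le Cd^{-1/20},\qquad
\Var\Big(\frac1M\sum_{k=1}^MY_{1k}\Big)\le\frac CM+Cd^{-1/10}\le\frac CM .
\end{equation}
We enlarge $d_0$ so that $\sup_V|\bar q_\omega|\le3L$.

\paragraph{Accuracy of the fitted forms.}
We claim that, for each $\omega$,
\begin{equation}\label{eq:form}
\EE\sup_V|\widehat q_\omega-\bar q_\omega|\le C\sqrt{d/(nM)} .
\end{equation}
Let $p$ be a real quadratic form, and put $\|p\|=\sup_V|p|$. Its symmetric bilinear form $p(\bb u,\bb u')=\{p(\bb u+\bb u')-p(\bb u-\bb u')\}/4$ is bounded by $2\|p\|$ on $V\times V$. If $\bb v_0\in V_0$ is a net point closest to $\bb v\in V$, then
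\[
|p(\bb v)-p(\bb v_0)|=|p(\bb v-\bb v_0,\bb v+\bb v_0)|\le\|p\|/2 .
\]
Hence $\|p\|\le2\max_{V_0}|p|$. Since $\bar q_\omega$ is a candidate in the minimization of Step~2, we obtain
\begin{equation}\label{eq:net}
\sup_V|\widehat q_\omega-\bar q_\omega|\le\min\Big\{6L,\ 4\max_{V_0}|\operatorname{med}_\omega-\bar q_\omega|\Big\}.
\end{equation}

Suppose that for each $\bb v\in V_0$ we have $4d$ independent variables with a common mean and with variances at most $\sigma^2$. Let $U\sigma$ be the maximum over $V_0$ of their $d$th largest absolute deviation from that mean. Chebyshev's inequality and a union bound give
\[
\PP(U>u)\le17^{2d}\binom{4d}{d}u^{-2d}\le(68/u)^{2d},\qquad\text{so that}\qquad\EE U\le136 .
\]
For every $\bb v\in V_0$, the median of the $4d$ variables is within $U\sigma$ of the mean. This remains true if fewer than $d$ of the variables are changed arbitrarily.

If $n'\ge4d$, the observed block means are independent and have mean $\bar q_\omega(\bb v)$. By \eqref{eq:qbar}, their variances are at most $\sigma^2=Cd/(nM)$. Then \eqref{eq:form} follows from \eqref{eq:net}.

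If $n'<4d$, we apply the same bound to the block means of the $Y_{ik}^\circ$. These are independent, with mean $q_\omega(\bb v)$ and variances at most $\sigma^2=Cd/(nM)$. At most $M\sum_i\II_{\mathcal B_i}$ of them differ from the observed block means. By \eqref{eq:spoiled} and Markov's inequality, this number is smaller than $d$ except on an event of probability at most $4L^2Md^{-21/25}$. Using \eqref{eq:qbar} and \eqref{eq:net}, we get
\[
\EE\sup_V|\widehat q_\omega-\bar q_\omega|\le C\big(\sigma+d^{-1/20}+Md^{-21/25}\big).
\]
In this case $n\le8d$, so $\sigma\ge c/\sqrt M$ dominates the other two terms. This proves \eqref{eq:form}.

\paragraph{The bias correction.}
Let $\|\bb y\|_1\le1$ and $\|\bb y\|_\infty\le\tau_0$. Then $\bb v=\bb y^{1/2+\ii\omega}$ belongs to $V$ for every $\omega$. For all $j$ and $l$, including $j=l$,
\[
C_{jl}(s,t):=\Cov(\II\{X_j\le s\},\II\{X_l\le t\})=e^{-\lambda_js-\lambda_lt}\{e^{\chi_{jl}(s,t)}-1\}=\chi_{jl}(s,t)+\rho_{jl}(s,t).
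\]
Regarding $C_{jl}$ as the distribution function of a finite signed measure, we have
\[
\EE Y_{1k}=\operatorname{Re}\sum_{j,l}\iint_{I_k\times I_k^+}(y_j/s)^{1/2+\ii\omega}(y_l/t)^{1/2-\ii\omega}\,\rd C_{jl}(s,t).
\]
By \eqref{eq:cauchy}, the $\pi$-average of the integrand is
\[
\min(y_j/s,\,y_l/t)=\int_0^\infty\II\{s\le y_j/z,\ t\le y_l/z\}\,\rd z .
\]
Therefore $\int\bar q_\omega(\bb y^{1/2+\ii\omega})\,\pi(\rd\omega)=\Lambda_{\bb y}(\chi)+\Lambda_{\bb y}(\rho)$.

The covariance between the number of hits of $j$ by time $s$ and the number of hits of $l$ by time $t$ is $\chi_{jl}(s,t)$. The same calculation for $Y_{1k}^\circ$, together with \eqref{eq:ideal-mean}, thus gives $Q(\bb y)=\Lambda_{\bb y}(\chi)$. Hence
\begin{equation}\label{eq:Qerror}
|\widehat Q(\bb y)-Q(\bb y)|\le\int\sup_V|\widehat q_\omega-\bar q_\omega|\,\pi(\rd\omega)+|\Lambda_{\bb y}(\widetilde\rho-\rho)| .
\end{equation}

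Write $\rho_{jl}=\phi(\lambda_js+\lambda_lt,\chi_{jl})$, where $\phi(a,u)=e^{-a}(e^u-1)-u$. The gradient of $\phi$ is $O(|a|+|u|)$ on bounded sets. Both arguments of $\phi$, and their estimates, are at most $L(s+t)$ in absolute value, and the estimation errors are at most $2\delta_2(s+t)$. Thus
\[
|\widetilde\rho_{jl}(s,t)-\rho_{jl}(s,t)|\le C\delta_2(s+t)^2,\qquad0\le s,t\le1 .
\]
The rectangle in the definition of $\Lambda_{\bb y}$ is empty unless $z<y_j/b_k$, and its corners have coordinates at most $eKb_k\le\tau_1$. Consequently,
\begin{equation}\label{eq:biasest}
|\Lambda_{\bb y}(\widetilde\rho-\rho)|\le C\max_k\sum_{j,l}\frac{y_j}{b_k}\,\delta_2b_k^2\le Cd\tau_1\delta_2=Cd^{2/25}\delta_2 .
\end{equation}

\paragraph{Conclusion.}
If $\|\bb x\|_1=1$, the set $B$ has at most $s_0=Kd^{24/25}$ elements. Subtract \eqref{eq:identity} from \eqref{eq:pair-est}, and use \eqref{eq:form}, \eqref{eq:Qerror}, \eqref{eq:biasest}, Fubini's theorem and Lemma~\ref{lem:basic}. This gives
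\[
\EE\|\widehat\ell-\ell\|_*\le C\Big\{\sqrt{\frac d{nM}}+d^{2/25}\,\EE\delta_2+\EE\delta_{s_0}\Big\}\le C\sqrt{\frac d{n\log(ed)}} .
\]
The first part of Lemma~\ref{lem:basic} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $h^2(P,P')=\int(\sqrt{\rd P}-\sqrt{\rd P'})^2$ be the squared Hellinger distance, and let $\operatorname{Ham}$ be the Hamming distance. Assouad's lemma \citep[Theorem~2.12]{Tsybakov2009} concerns experiments indexed by $\theta\in\{-1,1\}^N$. If $h^2\le1/4$ whenever $\operatorname{Ham}(\theta,\theta')=1$, then every estimator of $\theta$ has maximal expected Hamming error at least $N/4$. We can replace an estimator of $S$ by a nearest $S_\theta$, and $h^2$ is subadditive over products. Hence, for a family $(P_\theta)$ in the class,
\begin{equation}\label{eq:assouad}
\left.
\begin{aligned}
&\|S_\theta-S_{\theta'}\|_\infty\ge\kappa\operatorname{Ham}(\theta,\theta')/N\ \text{ for all }\theta,\theta',\\
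&h^2(P_\theta,P_{\theta'})\le1/(4n)\ \text{ whenever }\operatorname{Ham}(\theta,\theta')=1
\end{aligned}
\ \right\}\quad\Longrightarrow\quad R_{n,d}\ge\kappa/8 .
\end{equation}
We prove (b), (c) and (d) together. In these parts, all constants are absolute.

\paragraph{The family for (b), (c) and (d).}
Let $N=\lfloor d/6\rfloor\ge d/12$ and $0<a\le1$. Take $(k,p)=(1,N)$ for (b), $(k,p)=(2,N)$ for (c), and $(k,p)=(1,1)$ for (d). In (d), $\eta=1$. Designate $2N$ components as \emph{targets}. Given $\theta\in\{-1,1\}^N$, give them the signs $\theta_1,-\theta_1,\dots,\theta_N,-\theta_N$. Among the other components, choose disjoint groups $G_{l,g}$ of size $p$, for $1\le l\le k$ and $g\in\{-1,1\}$. All remaining components are independent unit exponential variables.

Each target receives shocks at the times of its own Poisson process of rate one. Consider a shock at time $t$ to a target with sign $s$. With probability $1/2$, it hits nothing else. Otherwise it draws $(g_1,\dots,g_k)\in\{-1,1\}^k$ with probability
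\[
2^{-k}(1+a\,s\,g_1\cdots g_k).
\]
For each $l$, it then hits a uniformly chosen member of $G_{l,g_l}$ at time $t(N/p)U_l$, where $U_l$ is uniform on $[1,1+\eta]$. All choices are independent. Finally, each group member receives private shocks at rate $\beta=1-\frac12\EE(1/U_1)$, which lies in $[1/2,1)$.

The resulting law $P_\theta$ has the form \eqref{eq:model}, because each type of shock has constant intensity in $t$ and hitting times proportional to $t$. The signs of the targets sum to zero, so shocks with a given pattern $(g_1,\dots,g_k)$ have total rate $N2^{-k}$, whatever $\theta$ is. Each group member therefore has rate $\beta+\frac12\EE(1/U_1)=1$, and all margins are unit exponential. A shock hits at most $k+1$ components. Its hitting times are within a factor $1+\eta\le K$ in (b) and (c), and within a factor $2N\le K$ in (d). Thus $P_\theta$ belongs to the class.

\paragraph{Separation.}
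Let $\operatorname{Ham}(\theta,\theta')=j$. Exactly $j$ targets have sign $+1$ under $\theta$ and sign $-1$ under $\theta'$. Let $\bb x$ equal $1/N$ at these targets, $2/p$ on $G_{1,1}\cup\dots\cup G_{k,1}$, and zero elsewhere. Then $\ell(\bb x)\le\|\bb x\|_1\le5$ under both laws.

Call a hit of a component $u$ \emph{early} if it occurs by time $x_u$. The mean number of shocks with an early hit of a target is $j/N$. The mean number with an early hit of a group member does not depend on $\theta$, because the total rates of the patterns do not. A shock with an early hit of a target makes its other hits by time $2/p$. It therefore has an early hit of both kinds exactly when it draws a pattern with some $g_l=1$. The mean number of such shocks is
\[
\frac j{2N}\big[1-2^{-k}\{1+(-1)^kas\}\big],
\]
with $s=1$ under $\theta$ and $s=-1$ under $\theta'$. By inclusion--exclusion, the two values of $\ell(\bb x)$ differ by $2^{-k}aj/N$. The first condition in \eqref{eq:assouad} thus holds with $\kappa=e^{-5}a/4$.

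\paragraph{The information in one shock.}
Let $\bb E=(E_u)$ be the vector of first private hitting times of the group members. Its coordinates are independent and exponential with rate $\beta$. For a shock at time $t$ to a target with sign $s$, let $\bb\xi_{t,s}$ be the vector of times at which it hits the group members, with value $\infty$ for those it misses. Let $h(t)$ be the Hellinger distance between the laws of $\bb E\wedge\bb\xi_{t,1}$ and $\bb E\wedge\bb\xi_{t,-1}$.

Put $b=tN/p$. Let $\varphi$ and $\Phi$ be the density and distribution function of $bU_1$. The variable $E_u\wedge bU_1$ has density $e^{-\beta y}\{\beta(1-\Phi(y))+\varphi(y)\}$. Its likelihood ratio with respect to $E_u$ is therefore $1+\psi$, where $\psi=\varphi/\beta-\Phi$. In particular $\EE\psi(E_u)=0$. Both $\varphi$ and $\Phi$ are nonnegative and vanish below $b$, so
\[
\EE\psi(E_u)^2\le\Big(\frac1{\beta\eta b}+1\Big)e^{-\beta b}\le\frac2\eta\Big(1+\frac1b\Big)e^{-b/2}.
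\]
The averages $\Psi_{l,g}=p^{-1}\sum_{u\in G_{l,g}}\psi(E_u)$ are independent and centered, with variance $\EE\psi(E_u)^2/p$. The likelihood ratio of $\bb E\wedge\bb\xi_{t,s}$ with respect to $\bb E$ is
\[
f_s=\frac12+\frac12\sum_{g_1,\dots,g_k}2^{-k}(1+a\,s\,g_1\cdots g_k)\prod_{l=1}^k(1+\Psi_{l,g_l}).
\]
It follows that
\[
f_1-f_{-1}=a\prod_{l=1}^k\frac{\Psi_{l,1}-\Psi_{l,-1}}2,\qquad f_1+f_{-1}\ge1,\qquad|f_1-f_{-1}|\le a(f_1+f_{-1}).
\]
Since $h(t)^2\le\EE\{(f_1-f_{-1})^2/(f_1+f_{-1})\}$, we conclude that
\begin{equation}\label{eq:oneshock}
h(t)^2\le2a^2\min\Big\{1,\ \frac{(1+1/b)e^{-b/2}}{\eta p}\Big\}^k,\qquad b=tN/p .
\end{equation}

\paragraph{The information in one sign.}
Let $P$ and $P'$ be two laws of the above construction whose signs differ at a single target. Here we allow arbitrary signs and keep $\beta$ fixed. Condition on the shock times $t_1<t_2<\cdots$ of that target, which have the same law under $P$ and $P'$. Now switch the sign used by these shocks, one shock at a time.

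At the $i$th switch, the observation is a fixed function of $\bb E\wedge\bb\xi_{t_i,s}$ and of independent variables whose law does not change. By data processing, this switch moves the conditional law by at most $h(t_i)$ in Hellinger distance. The intermediate laws converge in total variation to the fully switched law, because shocks after time $\max_uE_u$ do not affect the lifetimes of the group members. The two conditional laws are therefore at distance at most $\sum_ih(t_i)$. By the joint convexity of $h^2$ and the Poisson moment formulas,
\begin{equation}\label{eq:hybrid}
h^2(P,P')\le\EE\Big\{\sum_ih(t_i)\Big\}^2=\int_0^\infty h(t)^2\,\rd t+\Big\{\int_0^\infty h(t)\,\rd t\Big\}^2 .
\end{equation}

Put $A=\eta N\ge1$. Insert \eqref{eq:oneshock} in these integrals. In (b) and (c), split them at $t=1/A$. In (d), substitute $b=tN$. This gives
\[
\begin{array}{lll}
\text{(b)}\quad&\int h^2\le Ca^2\log(eA)/A,\qquad&\int h\le Ca/\sqrt A,\\[1mm]
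\text{(c)}&\int h^2\le Ca^2/A,&\int h\le Ca\log(eA)/A,\\[1mm]
\text{(d)}&\int h^2\le Ca^2/N,&\int h\le Ca/N.
\end{array}
\]
Changing one coordinate of $\theta$ changes the signs of two targets. By \eqref{eq:hybrid} and the triangle inequality,
\[
h^2(P_\theta,P_{\theta'})\le Ca^2/D_0\qquad\text{whenever }\operatorname{Ham}(\theta,\theta')=1,
\]
where $D_0$ equals $A/\log(eA)$ in (b), $A$ in (c), and $N$ in (d). Choose $a=c\min\{1,\sqrt{D_0/n}\}$ with $c$ small enough, and apply \eqref{eq:assouad}. Since $\eta d/12\le A\le\eta d/6$, this proves (b), (c) and (d).

\paragraph{Part (e).}
Let $\zeta=\min\{1,(L-1)/2\}$, $0<a\le1$ and $\theta\in\{-1,1\}^d$. Let shocks that hit all components simultaneously occur at rate one. Let component $j$ also receive private shocks at rate $\zeta(1+a\theta_j)/d$. These laws belong to the class.

Given the time $T$ of the first common shock, the observation is a function of the private shock processes on $[0,T]$. Two Poisson processes on $[0,T]$ with rates $\mu$ and $\mu'$ satisfy $h^2\le T(\sqrt\mu-\sqrt{\mu'})^2$. Since $\EE T=1$, laws at Hamming distance one satisfy $h^2\le2a^2/d$.

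For $\theta\ne\theta'$, let $\bb x$ be the indicator vector of the larger of the sets $\{j:\theta_j>\theta'_j\}$ and $\{j:\theta_j<\theta'_j\}$. The two values of $\ell(\bb x)$ are at most $3$, and they differ by at least $\zeta a\operatorname{Ham}(\theta,\theta')/d$. Apply \eqref{eq:assouad} with $N=d$, $\kappa=e^{-3}\zeta a$ and $a=\min\{1,\sqrt{d/(8n)}\}$.

\paragraph{Part (a).}
Let $a=\min(1,L-1)\min\{1,\sqrt{\log(d+1)/n}\}$. Let $P_0$ be the law of independent unit exponential variables. For $1\le j\le d$, let $P_j$ be the same law with the $j$th rate changed to $1+a$. Evaluation at the points $\bb e_j$ shows that these $d+1$ survival functions are at mutual distance at least $e^{-2}a$. The Kullback--Leibler divergence of $P_j$ from $P_0$ is $\log(1+a)-a/(1+a)\le a^2/2$.

Birg\'e's lemma \citep[Corollary~2.18]{Massart2007} states that, for laws $Q_0,\dots,Q_d$ and disjoint events $A_0,\dots,A_d$,
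\[
\min_jQ_j(A_j)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\sum_{j=1}^d\mathrm{KL}(Q_j,Q_0)}{d\log(d+1)}\Big\}.
\]
Take $Q_j=P_j^{\otimes n}$, and let $A_j$ be the event that $\widehat S$ is at distance less than $e^{-2}a/2$ from the survival function of $P_j$. The second term in the maximum is at most $1/2$. Hence $R_{n,d}\ge e^{-2}a/\{2(2e+1)\}$, which proves (a). \qed

\end{document}
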